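# A Second-Order Barrier for Geometry-Aware Diffusion Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretization error of a diffusion sampler depends on its schedules, and a good choice can cancel its leading term. For Gaussian data, Hurault, Moreau and Peyré found one such choice, which corresponds to lowering the Fréchet error of $K$ Euler–Maruyama steps from $K^{-2}$ to $K^{-4}$. We determine how far these cancellations can go. We let the noise schedule, the rescaling schedule, the stochasticity coefficient and the time grid be arbitrary smooth functions, independent of $K$, and prove that no choice reaches third order. For a power-law spectrum $i^{-p}$ with $p<2$, every choice has error at least $cK^{-4}$ in all large dimensions. We classify the choices of second order, which include deterministic samplers. The barrier requires infinitely many eigenvalues: every finite spectrum admits schedules of arbitrarily high order. Finally, on polynomial noise levels of exponent $\beta>1+p>2$, the best linear sampler has error of order exactly $K^{-2\beta(1-1/p)}$ in high dimension.

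## 1 Introduction

Each step of a diffusion sampler costs one network evaluation, whereas changing its schedules costs nothing. Hurault et al. (2026) exploit this by expanding the Euler–Maruyama (EM) error in the stepsize. For Gaussian data, their coefficients are explicit in the covariance spectrum, the noise schedule $\sigma_t$, the rescaling $\eta_t$ and the stochasticity $\alpha$. In particular, variance-exploding (VE) sampling with $\alpha=1$ cancels the first-order error in all eigendirections, up to a boundary term at the largest noise level.

Two questions follow. First, is this cancellation specific to $\alpha=1$? Second, the schedules are whole functions, so can the remaining freedom cancel the next term too?

Existing lower bounds of polynomial order fix the sampler coefficients. Jiao, Zhou and Li (2025) treat three standard DDPM variances and leave arbitrary schedules open. Jiao, Li, Cai and Li (2025) treat DDIM and DPM-Solver-2. In the other direction, Levy and Elad (2026) cancel the leading Gaussian error of the midpoint rule through the schedule. Liu (2026) and Becker et al. (2026) obtain superpolynomial Gaussian rates from rational approximation, and the latter prove optimality among linear deterministic samplers. These faster methods change the update rule, so they do not show what schedules alone can achieve.

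We keep the EM update and optimize over everything else. Our contributions are:

- We classify all second-order designs, allowing time-dependent stochasticity and nonuniform steps (Theorem 1), and prove that none has third order (Theorem 2).
- With constant $\alpha$ and uniform steps, second order forces $\alpha=1$ and an affine rescaling (Proposition 1). An explicit stepsize rule extends it to every $\alpha\in[0,1]$ (Proposition 2).
- We construct designs of any order for any finite spectrum (Theorem 3). We also find the optimal high-dimensional rate on polynomial noise levels (Theorem 4).

## 2 Preliminaries on scheduled samplers

Let $p_t$ be the law of $\eta_t(X+\sigma_tZ)$, where $X\sim p_{\rm data}$, $Z$ is standard Gaussian, $\eta_0=1$ and $\sigma_0=0$. With $\gamma=1/K$, the sampler visits the forward times $t(u)$ for $u=1,1-\gamma,\dots,0$. Dots denote $d/dt$, primes denote $d/du$, and $F^-(u)=F(u-\gamma)$.

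**Designs.** A *design* consists of four functions in $C^\infty([0,1])$,
$$w=t'\ge0,\qquad A=\dot\eta/\eta,\qquad \xi=\sigma\dot\sigma\ge0,\qquad \alpha\ge0,$$
where the last three are evaluated at time $t(u)$. They determine
$$\eta=\exp\int_0^uAw,\qquad \rho=2\xi w,\qquad \tau=\sigma^2=\int_0^u\rho .$$
We assume $\sigma_{\max}^2=\tau(1)>0$. A design may depend on the spectrum but not on $K$. Hurault et al. (2026) take $w$ and $\alpha$ constant.

**Discretized sampling.** With step length $\ell=t-t^-$ and fresh Gaussian noise $W$, the EM update is
$$\hat Y^-=(1-\ell A)\hat Y+\ell(1+\alpha)\eta^2\xi\,\nabla\log p_{t(u)}(\hat Y)+\eta\sqrt{2\ell\alpha\xi}\;W .$$
As in that work, the scores and the initialization are exact.

**Gaussian data.** Let $p_{\rm data}=\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_1,\dots,\lambda_d>0$. In an eigendirection of variance $\lambda$, write the variance of $\hat Y$ as $\eta^2V$. Its exact counterpart is $\eta^2x$, where $x=\lambda+\tau(u)$. Starting from $V=x$ at $u=1$,
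$$V^-=\mu\Big[\Big(1-\frac hx\Big)^2V+v\Big], \tag{1}$$
where
$$\mu=\Big(\frac{(1-\ell A)\eta}{\eta^-}\Big)^2,\qquad h=\frac{\ell(1+\alpha)\xi}{1-\ell A},\qquad v=\frac{2\ell\alpha\xi}{(1-\ell A)^2}.$$
The terminal variance $R_K(\lambda)$ has an expansion to every order (Appendix A), and it determines the Fréchet distance:
$$R_K(\lambda)=\lambda+\gamma\Delta_1(\lambda)+\gamma^2\Delta_2(\lambda)+\cdots,\qquad \mathrm{FD}=\sum_{i=1}^d\Big(\sqrt{R_K(\lambda_i)}-\sqrt{\lambda_i}\Big)^2. \tag{2}$$
A design has *order $q$* if $\Delta_j\equiv0$ on $(0,\infty)$ for all $j<q$. In that case $\mathrm{FD}=O(K^{-2q})$ for every $\Sigma$. A nonzero data mean only adds to the error, so our lower bounds also cover that case.

## 3 Second-order barrier for the Fréchet error

The condition $\Delta_1\equiv0$ asks signed errors to cancel over the whole trajectory. We show that it is nevertheless local.

Consider the error at an intermediate time as a function of complex $\lambda$. Computed from the initialization, it is singular only at $-\sigma^2$ for noise levels already visited. Computed backward from an exact output, it is singular only at levels still to come. Its only singularity is therefore a pole at the current level. This gluing argument comes from the Wiener–Hopf method, and the resulting local error resembles the effective order of Butcher (1969).

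**Theorem 1** (Second-order designs, proof in Appendix B). *Let $c(u)=\int_0^u(A^2w^2+A'w)$. A design has order two if and only if $\rho(0)=\rho(1)=c(1)=0$ and, wherever $\rho>0$,*
$$\frac{w'}w=\frac{1-\alpha}2\,\frac{\rho'}\rho-\frac{\alpha'}2+2(1-\alpha)Aw+2\alpha c. \tag{3}$$

Condition (3) is one equation for four functions. Third order adds only one more equation, so a parameter count suggests that it should be attainable. The next theorem rules it out.

**Theorem 2** (Second-order barrier, proof in Appendix C). *No design has order three. Moreover, let $(\lambda_i)_{i\ge1}$ be a bounded sequence of distinct positive numbers with $\sum_i\lambda_i^s=\infty$ for some $s>1/2$. For every design, there are $c_0>0$, $d_0$ and $K_0$ such that the target with spectrum $\lambda_1,\dots,\lambda_d$ satisfies*
$$\mathrm{FD}\ge c_0K^{-4}\qquad\text{for all }d\ge d_0,\ K\ge K_0 .$$

The theorem applies to $\lambda_i=\lambda_{\max}i^{-p}$ with $0<p<2$. This covers every exponent fitted by Hurault et al. (2026), which range from $0.57$ to $1.76$.

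The contradiction arises at the low-noise end of an interval where $\rho>0$. It is therefore unrelated to the boundary terms at $\sigma_{\max}$. The theorem also shows that the change of update rule in Becker et al. (2026) cannot be replaced by any smooth fixed design.

## 4 Explicit formulas for standard parameterizations

In this section $\alpha$ is constant and $\rho>0$ on $(0,1)$. We write $N_u=\lambda/(\lambda+\tau(u))$.

**Proposition 1** (Uniform steps, proof in Appendix D). *Let $w=1$. The design has order two if and only if $\alpha=1$, $\eta$ is affine, and $\rho(0)=\rho(1)=0$. In that case, for every $\lambda>0$,*
$$\Delta_2(\lambda)=\int_0^1N_u^2\,\rho\Big(A+\frac{\rho}{2(\lambda+\tau)}\Big)^2du+\frac{\rho'(0)-N_1^2\rho'(1)}{12}>0. \tag{4}$$
*For VE, $\Delta_2(\lambda)\ge\frac{27}4\lambda\,(1-N_1^{1/3})^3$.*

Formula (4) extends the second-order coefficient that Hurault et al. (2026) computed for polynomial VE schedules. Their rescaling family $\eta=(c_\eta/(c_\eta+\sigma^2))^{1/2}$, which contains the variance-preserving choice, never has order two in this setting. Indeed, $\rho(0)=0$ gives $\dot\eta_0=0$, and an affine $\eta$ would then be constant.

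**Proposition 2** (Nonuniform steps, proof in Appendix D). *Let $\eta=1$. The design has order two if and only if $\rho(0)=\rho(1)=0$ and*
$$w\ \propto\ (\sigma\dot\sigma)^{\frac{1-\alpha}{1+\alpha}}. \tag{5}$$
*Such designs exist exactly when $\alpha\in[0,1]$, and they can be chosen to share the same noise levels.*

The special role of $\alpha=1$ thus comes from the uniform grid. For example, $\alpha=0$ and $w=\xi\propto u(1-u)$ give a deterministic Euler sampler with $\mathrm{FD}=O(K^{-4})$ on every Gaussian.

## 5 Limits of parameter optimization

**Tuning to a finite spectrum.** The dimension $d_0$ in Theorem 2 depends on the design. This dependence is unavoidable.

**Theorem 3** (Any order for a finite spectrum, proof in Appendix E). *For every $\Sigma\succ0$, every $\sigma_{\max}>0$ and every integer $q\ge2$, there is a design with $\alpha=1$ such that $\mathrm{FD}=O(K^{-2q})$.*

The construction pauses the noise schedule once per eigenvalue. During a pause, the Euler error of the rescaling acts as a scalar gain, whose expansion in $\gamma$ can be prescribed.

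**Polynomial noise levels.** Expansion (2) fixes $d$ before letting $K$ grow. When $d$ is large compared with $K$, the noise levels impose a second limit, which no change of coefficients removes.

A *linear sampler* evaluates the score once at each of $\sigma_1,\dots,\sigma_K$. It forms its query points and its output as linear combinations of the initial sample, independent standard Gaussian vectors and earlier scores. The coefficients are deterministic scalars and may depend on $K$ and on the spectrum. This class contains EM with arbitrary $\eta$ and $\alpha$, DDIM, DDPM and multistep solvers.

**Theorem 4** (Optimal rate on polynomial levels, proof in Appendix F). *Let $\lambda_i=i^{-p}$ with $p>1$, and let $\sigma_k=\sigma_{\max}(k/K)^\beta$ with $\beta>1+p$. For large $K$ and all $d\ge(8/\sigma_1)^{2/p}$,*
$$\inf_{\text{linear samplers}}\mathrm{FD}\ \asymp\ K^{-2\beta(1-1/p)},$$
*with constants depending only on $p$, $\beta$ and $\sigma_{\max}$.*

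Hurault et al. (2026) use $\beta=5$ and fit $p=1.35$, $1.43$ and $1.47$ on ImageNet, CIFAR-10 and FFHQ. The corresponding exponents are $2.59$, $3.01$ and $3.20$. For these power laws, even the rate $K^{-4}$ cannot hold uniformly in the dimension.

## 6 Conclusion

Schedule design gains exactly one order for EM on Gaussian data, and equation (3) describes all the ways to gain it. Higher orders are available for each finite spectrum, but no design keeps them along a whole power law with $p<2$.

**Limitations.** The constants in Theorem 2 depend on the design, and we do not settle power laws with $p\ge2$. Designs are smooth with a finite horizon, which excludes singular endpoints such as $\eta_T=0$. Theorem 3 is an existence result, and its constants may be very large. Score-estimation error is not considered.

## References

- C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo (2026). Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.
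- P. Borwein, T. Erdélyi, J. Zhang (1994). Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *J. London Math. Soc.* 50.
- J. C. Butcher (1969). The effective order of Runge–Kutta methods. *Lecture Notes in Math.* 109.
- E. Hairer, S. P. Nørsett, G. Wanner (1993). *Solving Ordinary Differential Equations I.* Springer.
- S. Hurault, T. Moreau, G. Peyré (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- Y. Jiao, N. Li, C. Cai, G. Li (2025). Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927.
- Y. Jiao, Y. Zhou, G. Li (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
- R. Levy, M. Elad (2026). Correcting CondOT: exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488.
- J. Liu (2026). Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
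- D. J. Newman (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
- A. Perbost, F. Bach, P. Marion (2026). Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052.

## A Error expansion and localization

Throughout Appendices A–D, set $a=(1+\alpha)/2\ge\frac12$, $\delta=\tau-\tau^-$ and $\Omega=\{u\in[0,1]:\rho(u)>0\}$.

**Expansion.** We follow the classical construction (Hairer et al., 1993, §II.8). Define the defect of a trial function $F(u,\lambda)$ by
$$\mathcal DF=\mu\big[(1-h/x)^2F+v\big]-F^- .$$
Taylor's formula gives
$$\mu=1-\gamma^2c'+O(\gamma^3),\qquad (h,v,\delta)=\gamma\rho\,(a,\alpha,1)+O(\gamma^2).$$
Hence $\mathcal Dx=(\mu-1)x+\mu(v-2h+h^2/x)+\delta=O(\gamma^2)$. Adding $\gamma^je$ to $F$, with $e$ smooth, changes the defect by $\gamma^{j+1}\mathcal Le+O(\gamma^{j+2})$, where
$$\mathcal Le=e'-2a\rho\,e/x .$$
Define $e_1,e_2,\dots$ recursively by
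$$\mathcal Le_j=-S_j,\qquad e_j(1,\lambda)=0, \tag{6}$$
where $S_j$ is the coefficient of $\gamma^{j+1}$ in $\mathcal D(x+\sum_{i<j}\gamma^ie_i)$. Then $x+\sum_{j<q}\gamma^je_j$ has defect $O(\gamma^{q+1})$. The multipliers in (1) are $1+O(\gamma)$, so summing over the $K$ steps proves (2), with $\Delta_j=e_j(0,\cdot)$.

**Growth in $\lambda$.** Use (6) to eliminate the derivatives of the $e_i$. Then $S_j$ is a linear combination of $x,e_1,\dots,e_{j-1}$, whose coefficients are polynomials in $1/x$ and smooth in $u$. The triangular system (6) can therefore be integrated for complex $\lambda$, holomorphically in $\lambda$, over any interval on which $x\ne0$.

Suppose that we integrate from zero data to a point $u$, and that along the way
$$|x(\tilde u)|\ge\kappa\big(r+|\tau(\tilde u)-\tau(u)|\big),\qquad 0<r\le1 . \tag{7}$$
Then $\int\rho/|x|\le\kappa^{-1}\log(1+\tau(1)/r)$. Variation of constants gives $|e_j(u,\lambda)|\le Cr^{-C}$, where $C$ depends only on $j$, $\kappa$ and the design. If instead $|x|$ stays bounded away from zero, the same argument gives $e_j=O(1+|\lambda|)$.

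**Lemma 1** (Localization). *Let $j\in\{1,2\}$ and suppose that $\Delta_i\equiv0$ for $i\le j$. Then, for some finite $n$,*
$$e_j(u,\lambda)=\sum_{m=-1}^{n}b_m(u)\,x^{-m}.$$
*The $b_m$ are smooth on $[0,1]$ and vanish at $0$ and $1$. On $\Omega$, $b_m=0$ for all $m\ge j$.*

*Proof.* Fix $u$. Integrating (6) down from $1$ extends $e_j(u,\cdot)$ holomorphically to $\mathbb C\setminus[-\tau(1),-\tau(u)]$. By hypothesis, the data at $0$ vanish too. Integrating up from $0$ therefore extends it to $\mathbb C\setminus[-\tau(u),0]$. The two extensions agree for $\lambda>0$, hence on the connected set $\mathbb C\setminus[-\tau(1),0]$. Together they define a holomorphic function of $x\ne0$.

For small $|x|$, use the first extension when $\operatorname{Re}x\ge0$ and the second when $\operatorname{Re}x\le0$. In both cases (7) holds with $r=|x|$ and $\kappa=2^{-1/2}$. Thus $x=0$ is at most a pole, of order bounded uniformly in $u$. Since $e_j=O(|x|)$ at infinity, its Laurent series has the stated form.

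The $b_m$ are recovered from the values of $e_j$ at $n+2$ fixed positive values of $\lambda$ by a Vandermonde system, so they are smooth. They vanish at $0$ and $1$ because $e_j$ does.

Finally,
$$\mathcal L(bx^{-m})=b'x^{-m}-(m+2a)\rho\,b\,x^{-m-1}.$$
The source $S_1$ has a pole of order at most one. Downward induction on $m$ shows that the coefficients of $e_1$ with $m\ge1$ vanish on $\Omega$. On $\Omega$, the source $S_2$ then has a pole of order at most two, and the same induction applies to $e_2$. ∎

**Local equations.** Take $F=G\,(x+M+P/x)$, where
$$G=1+\gamma c_1+\gamma^2c_2,\qquad M=\gamma M_1+\gamma^2M_2,\qquad P=\gamma^2P_2$$
have smooth coefficients independent of $\lambda$. We have $x^-=x-\delta$ and $P^-/x^-=P^-/x+\delta P^-/x^2+O(\gamma^4)$. Compare powers of $x$. For $n\in\{3,4\}$, we find that $\mathcal DF=O(\gamma^n)$ for all $\lambda>0$ if and only if the following hold modulo $O(\gamma^n)$:
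$$\begin{aligned}
\mu G-G^-&=0, &&\text{(E0)}\\
M-M^-+\delta-(2h-v/G)&=0, &&\text{(E1)}\\
P-P^-+h^2-2hM&=0, &&\text{(E2)}\\
h^2M-2hP-\delta P^-&=0. &&\text{(E3)}
\end{aligned}$$

On $\Omega$, put $y=\rho'/\rho$, $z=w'/w$ and $\psi=(1-\alpha)Aw+\alpha c_1$. Below, $s$ and $\tilde s$ denote functions that are smooth on all of $[0,1]$ and may change from line to line. From the definitions in (1),
$$\begin{aligned}
2\xi\ell&=\gamma\rho\Big[1-\frac\gamma2z+\frac{\gamma^2}6(z'+z^2)+O(\gamma^3)\Big],\\
h&=\gamma a\rho+\gamma^2a\rho\,(Aw-z/2)+O(\gamma^3),\\
2h-v/G&=2\xi\ell\,\big[1+\gamma\psi+\gamma^2(s+\tilde sz)+O(\gamma^3)\big].
\end{aligned} \tag{8}$$
Also $\delta=\gamma\rho-\gamma^2\rho'/2+\gamma^3\rho''/6+O(\gamma^4)$.

## B Proof of Theorem 1

Suppose that $\Delta_1\equiv0$. By Lemma 1, $e_1=c_1x+M_1$ on $\Omega$, where $c_1=b_{-1}$ and $M_1=b_0$ vanish at $0$ and $1$. The coefficient of $x$ in (6) gives $c_1'=c'$ on $[0,1]$. Hence $c_1=c$ and $c(1)=0$.

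On $\Omega$, the $\gamma^2$ terms of (E2) and (E1) give
$$M_1=\frac{a\rho}2,\qquad M_1'-\frac{\rho'}2+\xi w'-\rho\psi=0. \tag{9}$$
Since $M_1$ vanishes at $0$ and $1$, neither point lies in $\Omega$. Dividing the second identity by $\rho/2$ gives
$$z=(1-a)y-a'+2\psi, \tag{10}$$
which is (3).

Conversely, assume the stated conditions, and set $c_1=c$ and $M_1=a\rho/2$. Then (9) holds on $\Omega$. It also holds at every interior zero of $\rho$: there $\rho'=0$, and either $\xi=0$ or $w=w'=0$. By continuity it holds on $[0,1]$. Thus $cx+a\rho/2$ solves (6) and equals $e_1$. It vanishes at $u=0$, so $\Delta_1\equiv0$. ∎

## C Proof of Theorem 2

Suppose that $\Delta_1\equiv\Delta_2\equiv0$. By Lemma 1, on $\Omega$ the function $x+\gamma e_1+\gamma^2e_2$ has the form $G(x+M+P/x)$, up to a smooth $O(\gamma^3)$ term. Hence (E0)–(E3) hold modulo $O(\gamma^4)$. The functions $c_1,c_2,M_1,M_2$ are smooth on $[0,1]$ and vanish at $0$.

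**Step 1: the third-order equation.** Write $h=\gamma h_1+\gamma^2h_2+O(\gamma^3)$, as in (8). Since $M_1=h_1/2$, the $\gamma^3$ terms of (E3) and (E2) give
$$P_2=\frac{a^3\rho^2}{2(1+2a)},\qquad M_2=\frac{h_2}2+\frac{P_2'}{2h_1}. \tag{11}$$
Substituting (10), we get
$$M_2=g_0\,\rho'+s\rho,\qquad g_0=\frac{a^2}{2(1+2a)}-\frac{a(1-a)}4. \tag{12}$$
The $\gamma^3$ term of (E1) is
$$M_2'-\frac{M_1''}2+\frac{\rho''}6-\frac\rho6(z'+z^2)=\rho\,(s+\tilde sz).$$
Insert (9), (10) and (12), divide by $\rho$, and use $\rho''/\rho=y'+y^2$. This gives
$$\Big(g_0-\frac a4+\frac16\Big)(y'+y^2)-\frac{(1-a)y'+(1-a)^2y^2}6=s+\tilde sy .$$
After rearranging, for some constant $C$ and everywhere on $\Omega$,
$$\big|\,g_1\,(y'+y^2)-g_2\,y'\,\big|\le C(1+|y|), \tag{13}$$
where
$$g_1=\frac{a(2a-1)(a+2)}{12(1+2a)},\qquad g_2=\frac{a(1-a)}6 .$$
Note that $g_1\ge0$, because $\alpha\ge0$.

Let $u_0$ be the left endpoint of a component of $\Omega$, and let $a_0=a(u_0)$. By Theorem 1, $\rho(u_0)=0$, even when $u_0=0$. We work on a short interval $(u_0,u_1]\subset\Omega$ on which $\rho<1$.

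**Step 2: $a_0\le1$.** By (10),
$$\big(\log w-(1-a)\log\rho\big)'=a'\log\rho+O(1).$$
Choose points $u\downarrow u_0$ at which $\rho(u)=\min_{[u,u_1]}\rho$, and put $L=-\log\rho(u)$, so that $L\to\infty$. Integration over $[u,u_1]$ gives
$$\log w(u)\ge\big(a(u)-1-(u_1-u_0)\|a'\|_\infty\big)L-O(1).$$
If $a_0>1$ and $u_1$ is close enough to $u_0$, the right side tends to infinity. This contradicts the boundedness of $w$.

**Step 3: $\rho'(u_0)=0$.** For $u_0>0$ this follows from $\rho\ge0$. Suppose that $u_0=0$ and $\rho'(0)>0$. Then $y\sim1/u$, $y'\sim-1/u^2$ and $y'+y^2=O(1/u)$. So (13) forces $g_2=0$ at $u=0$, which means $a_0=1$. Now (12) gives $M_2(0)=\rho'(0)/6\ne0$, a contradiction. Consequently,
$$\rho(u)=O\big((u-u_0)^2\big). \tag{14}$$

**Step 4: a forbidden range for $y'$.** Since $a_0\in[\frac12,1]$, the values of $g_1$ and $g_2$ at $u_0$ are nonnegative and not both zero. After shrinking the interval, both $g_1+g_2$ and $g_1+3g_2$ are at least some $\kappa>0$ on it.

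Fix $\Lambda>\max(1,4C/\kappa)$, and consider a point where $y>2\Lambda$. The affine function $\phi(\zeta)=g_1(\zeta+y^2)-g_2\zeta$ satisfies
$$\phi\big(-\tfrac34y^2\big)=\tfrac14(g_1+3g_2)y^2>2Cy,\qquad \phi(-\Lambda y)\ge(g_1+g_2)\Lambda y>2Cy .$$
It therefore exceeds $2Cy$ between these two arguments, whereas (13) gives $\phi(y')\le2Cy$. Hence
$$y>2\Lambda\quad\Longrightarrow\quad y'<-\tfrac34y^2\ \text{ or }\ y'>-\Lambda y. \tag{15}$$

Suppose that the first alternative holds at some $u_*$ with $y(u_*)>2\Lambda$. As $u$ decreases from $u_*$, $y$ increases, and the continuous function $y'$ cannot cross the gap in (15). So the first alternative holds on all of $(u_0,u_*]$. There $(1/y)'>\frac34$, which gives $y\le\frac4{3(u-u_0)}$. Integrating, $\rho$ is at least a positive multiple of $(u-u_0)^{4/3}$. This contradicts (14).

Otherwise, $(\log y)'>-\Lambda$ wherever $y>2\Lambda$. Then $y\le e^\Lambda\max(2\Lambda,y(u_1))$ on $(u_0,u_1]$. So $\log\rho$ is bounded below there, which contradicts $\rho(u_0)=0$.

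This proves that no design has order three.

**Step 5: discrete spectra.** Let $s>1/2$ now denote the exponent in the theorem. Choose $\theta\in(\pi/2,\pi)$ with $\pi/(2\theta)\le s$. In the sector $|\arg\lambda|<\theta$, we have $|\lambda+\tau|\ge\cos(\theta/2)(|\lambda|+\tau)$. By the growth bounds of Appendix A, the function $\Delta_j(\lambda)\lambda^n/(1+\lambda)^{n+1}$ is holomorphic and bounded in this sector for large $n$.

The map $\lambda\mapsto\lambda^{\pi/(2\theta)}$ sends the sector onto the right half-plane. By the Blaschke condition, a bounded sequence of distinct positive zeros of a nonzero bounded holomorphic function on that half-plane is summable. But $\sum_i\lambda_i^{\pi/(2\theta)}=\infty$. Thus, if $\Delta_j$ vanishes at every $\lambda_i$, it vanishes identically.

Some index $d_0$ therefore has $(\Delta_1,\Delta_2)(\lambda_{d_0})\ne(0,0)$. By (2), this eigenvalue alone contributes at least $c_0K^{-4}$ for large $K$. ∎

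## D Proofs of Propositions 1 and 2

**Proposition 1.** With $w=1$ and constant $\alpha$, equation (3) shows that $(1-\alpha)(\log\rho)'$ is bounded. Since $\rho(0)=0$, this forces $\alpha=1$. Equation (3) then reads $c\equiv0$, which means $\ddot\eta/\eta=A^2+A'=0$. The converse follows from Theorem 1.

For such a design,
$$\mu=1,\qquad h=\frac{\gamma\rho}{1-\gamma A},\qquad 2h-v=\gamma\rho\,(1-\gamma^2A^2)+O(\gamma^4).$$
Take $G=1$ and, following (9) and (11),
$$M_1=\rho/2,\qquad P_2=\rho^2/6,\qquad M_2=\rho A/2+\rho'/6 .$$
Then (E0), (E2) and (E3) hold modulo $O(\gamma^4)$. The remainder in (E1) gives
$$\mathcal DF=\gamma^3r+O(\gamma^4),\qquad r=\frac{\rho''}{12}+\frac{(\rho A)'}2+\rho A^2 .$$
At both endpoints, $F=x+\gamma^2\rho'/6$. A perturbation at $u$ reaches the output with the factor $N_u^2+O(\gamma)$. Hence
$$\Delta_2=\frac{\rho'(0)-N_1^2\rho'(1)}6+\int_0^1N_u^2\,r\,du .$$
Integration by parts gives
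$$\int N^2\rho''=[N^2\rho']_0^1+3\int\frac{N^2\rho^3}{x^2},\qquad \int N^2(\rho A)'=2\int\frac{N^2\rho^2A}x .$$
Substituting these identities yields (4).

The boundary term is nonnegative, because $\rho'(0)\ge0\ge\rho'(1)$. If the integral vanished, then $A\equiv-\rho/(2x)$, so $A(0)=0$. As $\eta$ is affine, this would give $A\equiv0$ and then $\rho\equiv0$, which is excluded.

For $A=0$, Jensen's inequality gives
$$\Delta_2\ge2\lambda\int_0^1\Big(N^{1/3}\frac\rho{2x}\Big)^3\ge2\lambda\Big(\int_0^1N^{1/3}\frac\rho{2x}\Big)^3=\frac{27}4\lambda\,(1-N_1^{1/3})^3.\qquad∎$$

**Proposition 2.** For $A=0$, equation (3) says that $w\propto\rho^{(1-\alpha)/2}$. Since $\rho=2\xi w$, this is equivalent to (5). If $\alpha>1$, then $\rho(0)=0$ would make $w$ unbounded. For $\alpha\in[0,1]$, take
$$\rho\propto e^{-1/(u(1-u))},\qquad w=\rho^{(1-\alpha)/2},\qquad \xi=\tfrac12\rho^{(1+\alpha)/2}.$$
These functions are smooth, and the noise levels depend only on $\rho$. ∎

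## E Proof of Theorem 3

**Lemma 2** (Prescribed gain). *Given an open interval $I\subset(0,1)$ and real numbers $b_1,\dots,b_{q-1}$, there are smooth functions $w>0$ and $A$, with $w-1$ and $A$ compactly supported in $I$, such that $\int Aw=0$ and*
$$\sum_{u\in\gamma\mathbb Z\cap I}\log(1-\ell A)=\sum_{j=1}^{q-1}b_j\gamma^j+O(\gamma^q).$$

*Proof.* We first work on the real line. Fix a smooth $w_*>0$ that equals $1+u^{2q}$ on $[-1,1]$ and $1$ outside $(-2,2)$. Let $A_*\in C_c^\infty(-1,1)$, and let $\ell_*=\int_{u-\gamma}^uw_*$.

Riemann sums of smooth compactly supported functions equal their integrals to every order in the mesh, uniformly in the offset of the grid. Therefore
$$\sum\log(1-\ell_*A_*)=\sum_{j=0}^{q-1}\Phi_j(A_*)\gamma^j+O(\gamma^q).$$
Each $\Phi_j$ is a polynomial functional that vanishes at $0$, and $\Phi_0=-\int A_*w_*$. The linear part of $\Phi_j$ is
$$\frac{(-1)^{j+1}}{(j+1)!}\int A_*w_*^{(j)} .$$
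These $q$ linear functionals are independent, because the $w_*^{(j)}$ are polynomials of distinct degrees on $(-1,1)$.

Apply the inverse function theorem on a suitable $q$-dimensional subspace. For every small $\varepsilon>0$, it gives an $A_*$ with $\Phi_0=0$ and $\Phi_j=\varepsilon^jb_j$ for $1\le j<q$. For a point $\bar u\in I$, set
$$w(u)=w_*\Big(\frac{u-\bar u}\varepsilon\Big),\qquad A(u)=\frac1\varepsilon A_*\Big(\frac{u-\bar u}\varepsilon\Big).$$
The products $\ell A$ are those of $(w_*,A_*)$ at mesh $\gamma/\varepsilon$. Fixing $\varepsilon$ small enough that the supports lie in $I$ proves the lemma. ∎

Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues. Start from a design with $w=1$, $A=0$ and $\alpha=1$. Choose $\rho$ to vanish on disjoint intervals $I_1<\dots<I_n$, on which $\tau$ takes values $0=\tau_1<\dots<\tau_n<\sigma_{\max}^2$.

Split the terminal variance as $\sum_{l=1}^nV_l(\lambda,\gamma)$. For $l<n$, $V_l$ comes from the noise injected between $I_l$ and $I_{l+1}$. The term $V_n$ comes from the initial sample and the noise injected above $I_n$. Each $V_l$ solves (1) with a smooth source, so it has an expansion to every order, as in Appendix A. With $\tau_{n+1}=\infty$, its leading term is
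$$V_l(\lambda,0)=\frac{\lambda^2}{\lambda+\tau_l}-\frac{\lambda^2}{\lambda+\tau_{l+1}} .$$

These leading terms sum to $\lambda$. The matrix $(V_l(\lambda_i,0))$ is invertible, because column operations and row scaling turn it into the Cauchy matrix $(1/(\lambda_i+\tau_l))$. Solving order by order, we obtain polynomials $\Pi_l(\gamma)$ with $\Pi_l(0)=1$ and
$$\sum_l\Pi_l(\gamma)V_l(\lambda_i,\gamma)=\lambda_i+O(\gamma^q),\qquad i=1,\dots,n. \tag{16}$$

Now modify $(w,A)$ inside each $I_l$ using Lemma 2. Since $\int_{I_l}Aw=0$, we still have $\eta=1$ outside the pauses. For small $\gamma$, the steps with $\xi\ne0$ are unchanged. Crossing $I_l$ multiplies the variance by $m_l=\prod(1-\ell A)^2$, so the terminal variance becomes $\sum_lm_1\cdots m_lV_l$.

Lemma 2 lets us arrange $m_l=\Pi_l/\Pi_{l-1}+O(\gamma^q)$, where $\Pi_0=1$. Then (16) and (2) give $\mathrm{FD}=O(\gamma^{2q})$. ∎

## F Proof of Theorem 4

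In this appendix $a$ and $b$ are interval endpoints, and $c,C$ are positive constants depending only on $p$, $\beta$ and $\sigma_{\max}$.

**Lower bound.** By induction on the score evaluations, a linear sampler has terminal variance
$$R(\lambda)=(\lambda+\sigma_{\max}^2)\,r_0(\lambda)^2+\sum_{j\ge1}r_j(\lambda)^2 .$$
Each $r_j$ is a real polynomial of degree at most $K$ divided by $\prod_k(\lambda+\sigma_k^2)$. Let $K\ge8$, and set
$$a=(\sigma_1/8)^2,\qquad b=K^2a,\qquad f(\lambda)=\frac a\lambda\Big(\frac{R(\lambda)}\lambda-1\Big),\qquad \|f\|=\max_{[a,b]}|f| .$$
Since $\beta>2$, we have $\sum_k\sqrt a/\sigma_k\le\frac14$. The function $f$ has denominator $\prod_{\nu\in\mathcal P}(\lambda+\nu)$, where the list $\mathcal P$ contains each of $0,\sigma_1^2,\dots,\sigma_K^2$ twice. Its numerator has smaller degree. Since $R(-a)\ge0$, we have $f(-a)\ge1$.

We transfer this bound to $[a,b]$ with a Blaschke product, a device familiar from Newman (1964). The map $\omega(\lambda)=\sqrt{(a-\lambda)/(b-\lambda)}$ sends the complement of $[a,b]$ in the Riemann sphere onto the right half-plane. Put $\omega_\nu=\omega(-\nu)$. The function
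$$f\prod_{\nu\in\mathcal P}\frac{\omega-\omega_\nu}{\omega+\omega_\nu}$$
is holomorphic there, and its boundary modulus is at most $\|f\|$. By the maximum principle at $\lambda=-a$,
$$\|f\|\ge\prod_{\nu\in\mathcal P}\Big|\frac{\omega_a-\omega_\nu}{\omega_a+\omega_\nu}\Big| .$$
Here $\omega_0/\omega_a\le0.72$, and
$$\omega_a/\omega_{\sigma_k^2}\le\sqrt2\,(\sqrt a/\sigma_k+1/K)\le0.72 .$$
The latter ratios sum over $k$ to less than $2$. Since $(1-r)/(1+r)\ge e^{-3r}$ on $[0,0.72]$, we obtain $\|f\|\ge e^{-17}$.

We next use the rational Bernstein inequality of Borwein et al. (1994), transported to $[a,b]$. For any real rational $f$ with denominator $\prod_{\nu\in\mathcal P}(\lambda+\nu)$ and a numerator of no larger degree, it states that on $[a,b]$
$$|f'(\lambda)|\sqrt{(\lambda-a)(b-\lambda)}\le\|f\|\sum_{\nu\in\mathcal P}\frac{\sqrt{(a+\nu)(b+\nu)}}{\lambda+\nu}.$$
A term with $\nu=0$ is at most $K$, and a term with $\nu=\sigma_k^2$ is at most $1+\sqrt b/\sigma_k$. The sum is therefore at most $5K$. On any subinterval of length $10^{-4}a$, the oscillation of $f$ is at most
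$$5K\|f\|\,\pi\sqrt{10^{-4}a/(b-a)}\le\|f\|/2 .$$
Hence $|f|\ge e^{-17}/2$ on some interval $J\subset[a,b]$ of that length. Let $\lambda_*$ be its right endpoint.

Because $\beta>1+p$, we have $ab^{-1-1/p}\asymp K^{2(\beta-1-p)/p}\to\infty$. Also $d\ge a^{-1/p}$. So for large $K$, the interval $J$ contains at least $ca\lambda_*^{-1-1/p}$ eigenvalues.

At each of them, $E=|R/\lambda-1|\ge c\lambda/a\ge c$. Its contribution to (2) is
$$\lambda\big(\sqrt{R/\lambda}-1\big)^2\ge\frac{\lambda E^2}{2(2+E)}\ge\frac{c\lambda_*^2}a .$$
Summing over these eigenvalues gives
$$\mathrm{FD}\ge c\lambda_*^{1-1/p}\ge ca^{1-1/p}\ge cK^{-2\beta(1-1/p)} .$$

**Upper bound.** We combine the telescoping drift used by Perbost et al. (2026) with the representation of a variance by quadrature from Liu (2026). Let $\tau(u)=\sigma_{\max}^2u^{2\beta}$ and $\tau_k=\tau(k/K)$. With $p_{\sigma}$ the law of $X+\sigma Z$, run
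$$Y_{k-1}=Y_k+(\tau_k-\tau_{k-1})\nabla\log p_{\sigma_k}(Y_k)+\sqrt{v_{k-1}}\,W_k,\qquad k=K,\dots,1,$$
with $v_0=0$. Each step has multiplier $(\lambda+\tau_{k-1})/(\lambda+\tau_k)$. Writing $v_k=\pi_k\tau'(k/K)$ with weights $\pi_k\ge0$, we obtain
$$R(\lambda)-\lambda=\sum_{k=1}^{K-1}\pi_k\,\chi(k/K)-\int_0^1\chi,\qquad \chi=\frac{\lambda^2\tau'}{(\lambda+\tau)^2}. \tag{17}$$

To choose the weights, let $m=\lceil\beta\rceil$. Equip the polynomials of degree less than $m$ with the inner product $\frac1n\sum_{j=1}^{n-1}Q(j/n)\tilde Q(j/n)$, and let $Q_n$ represent the functional $\int_0^1$. Then $Q_n\to1$ uniformly on $[0,1]$. So for $n\ge n_0$, the weights $Q_n(j/n)/n$ lie in $[0,2/n]$ and integrate these polynomials exactly.

Split the $K$ cells into blocks of between $n_0$ and $2n_0-1$ cells, and use this rule on each block. Then $0\le\pi_k\le2/K$, and Taylor's formula bounds the absolute value of (17) by $CK^{-m}\int|\chi^{(m)}|$.

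With $u_\lambda=(\lambda/\sigma_{\max}^2)^{1/(2\beta)}$,
$$\chi(u)=\frac\lambda{u_\lambda}\Psi\Big(\frac u{u_\lambda}\Big),\qquad \Psi(r)=\frac{2\beta r^{2\beta-1}}{(1+r^{2\beta})^2},$$
and $\Psi^{(m)}\in L^1(0,\infty)$ because $m<2\beta-1$. For $\lambda\ge\sigma_1^2$, this gives
$$|R-\lambda|\le C\lambda(Ku_\lambda)^{-m}\le C\sigma_1\sqrt\lambda .$$
For $\lambda<\sigma_1^2$, the bound $\Psi(r)\le2\beta r^{-2\beta-1}$ shows that the sum in (17) is at most $C\lambda$, and the integral is at most $\lambda$. Therefore, for every $d$,
$$\mathrm{FD}\le\sum_i\frac{(R(\lambda_i)-\lambda_i)^2}{\lambda_i}\le C\sum_{i\ge1}\min(i^{-p},\sigma_1^2)\le CK^{-2\beta(1-1/p)}.\qquad∎$$
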